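\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand\E{\mathbb{E}}
\newcommand\cS{\mathcal{S}}
\newcommand\cG{\mathcal{G}}
\newcommand\var{\mathrm{Var}}
\newcommand\cov{\mathrm{Cov}}
\newcommand\tmm{\hat\tau^{mm}}

\title{The Exact Price of Safely Leveraging Population Outcomes\\ to Generalize Experimental Results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Post-residualized weighting generalizes an experiment to a target population by subtracting a prediction $g$, learned from population outcomes, before weighting. Its known guarantee is an asymptotic variance $V(g)$, which can exceed the variance $V(0)$ of plain weighting and does not prevent large errors when weights are extreme. We propose a max--min estimator that combines any finite list of predictions. With probability $1-\delta$, its squared error is at most $\{\kappa+o(1)\}V^*\log(1/\delta)/n$, where $V^*$ is the smallest variance in the list. The bound has an explicit finite-sample form. It uses only second moments of the weights and of the best weighted residual, and assumes nothing about the other predictions. If the smaller arm has probability $q$, the constant is $\kappa=\{1+(1-q)^{-1/2}\}/(2q)$, which equals $1+\sqrt2$ in a balanced experiment. We prove that this constant is optimal, already for deciding whether to use one prediction, whereas the constant is $2$ when the best prediction is known. Under any fixed distribution with finite variances, the protection has no first-order cost. We also obtain the optimal order of error under linear covariate adjustment, with no condition on the covariates.
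\end{abstract}

\section{Introduction}

The participants in a randomized experiment seldom resemble the population for which a policy is being considered. The usual remedy is to weight them toward that population and estimate the population average treatment effect (PATE) \citep{cole,buchanan}. When the two groups differ substantially, a few participants carry much of the weight, and the estimate becomes unreliable.

\citet{huang} observed that population data often contain an outcome as well as covariates. Their post-residualized weighting fits a prediction $g$ to those data and applies the weighted estimator to the residuals in the experiment. Their main results are that the estimator is consistent whatever the prediction, and a formula for the difference $V(0)-V(g)$ between the asymptotic variances without and with residualizing. Because the difference can be negative, they suggest deciding whether to residualize from an estimated $R^2$.

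Extreme weights create two difficulties that this theory does not address. First, an estimator with asymptotic variance $V$ can have squared error of order $V/(n\delta)$ with probability $\delta$, rather than the order $V\log(1/\delta)/n$ suggested by the normal approximation. Second, the units that determine whether $V(g)<V(0)$ may be too rare for the comparison to be made reliably. It is therefore unclear whether the efficiency gain can be collected in a sample of given size without risking the efficiency loss.

We show that it can, and we find the exact price. Let $V^*$ be the smallest variance among $K$ residualizing models, which may include the zero model. Let $q$ be the assignment probability of the smaller arm. We construct an estimator that satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:headline}
|\hat\tau-\tau|\le\{1+o(1)\}\sqrt{\frac{\kappa(q)\,V^*\log(1/\delta)}{n}},
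\qquad
\kappa(q)=\frac1{2q}\Big(1+\frac1{\sqrt{1-q}}\Big).
\end{equation}
Here $\delta\to0$ and $\log(1/\delta)/n\to0$, uniformly over distributions with a bounded second moment of the weights and with $V^*$ in a given range. Theorem~\ref{thm:main} is the finite-sample statement. No estimator has a smaller constant when $K\ge2$ (Theorem~\ref{thm:lower}). The estimator is a correction applied to a conventional estimate, and under a fixed distribution the correction is eventually zero with high probability (Theorem~\ref{thm:equiv}). The conclusions of \citet{huang} are thus retained.

Section~\ref{sec:existing} reviews the setting. Section~\ref{sec:mm} presents the estimator and the three theorems. Section~\ref{sec:cov} treats covariate adjustment with an estimator that needs no information about the variance, and Section~\ref{sec:ext} treats estimated weights. Proofs are in the Supplementary Materials.

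\subsection{Background and Related Work}

Several methods guarantee that adjustment does no harm to the \emph{asymptotic} variance in an experiment \citep{lin,cohen,arbour}. In particular, \citet{debart} asymptotically match the best of several external predictions. For generalization, augmented weighting is efficient when its outcome models are correct \citep{dahabreh}, and \citet{demirel} and \citet{li} use observational outcomes through calibrated predictions. Analyses that go beyond first order mainly concern squared error. \citet{mani} compute the exact finite-sample variance of a prediction-powered mean under fourth moments, and \citet{kelley} give second-order expansions for regression adjustment.

A separate literature gives bounds with $\log(1/\delta)$ dependence for the mean of \emph{one} variable with finite variance. The optimal constant is $2$, by \citet{catoni} for known variance and \citet{lee} for unknown variance; see also \citet{devroye}, \citet{vanparys}, and, for importance weighting, \citet{metelli}. These results apply after a residualizing model has been fixed, and they pay that model's variance. To our knowledge, a bound of this type at the smallest of several residualized variances, under second moments alone, is new, as is the constant $\kappa(q)$.

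Our construction borrows three ideas. Logarithmic estimating equations are due to \citet{catoni}. Taking a max--min of pairwise estimates over a union of convex models is due to \citet{juditsky}, following \citet{cailow}. The role of two-point laws as the hardest pairs with given means and variances appears in \citet{nishiyama} and \citet{degenne}. What we add is a pairwise equation, valid because of randomization, whose root is protected from below when the first model is good and from above when the second is.

\section{Existing Estimators for Generalization}\label{sec:existing}

\subsection{Setup}

The experiment consists of $n$ independent draws of covariates, potential outcomes and treatment, $(X_i,Y_i(0),Y_i(1),T_i)$, from a distribution $\tilde F$. We observe $(X_i,T_i,Y_i)$ with $Y_i=Y_i(T_i)$. The target population has distribution $F$, under which both potential outcomes are integrable. The PATE is $\tau=\E_F\{Y(1)-Y(0)\}$. Expectations without a subscript are under $\tilde F$. The population data are independent of the experiment.

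\subsection{Assumptions}

We use the identifying assumptions of \citet{huang}.

\begin{assumption}[Randomization]\label{a:rand}
$T$ is independent of $(X,Y(0),Y(1))$, with known $p=\Pr(T=1)\in(0,1)$.
\end{assumption}
\begin{assumption}[Ignorable Sampling]
The law of $(Y(0),Y(1))$ given $X$ is the same under $F$ and $\tilde F$.
\end{assumption}
\begin{assumption}[Positivity]\label{a:pos}
The law of $X$ under $F$ has a density $w$ with respect to its law under $\tilde F$.
\end{assumption}

As in their variance calculations, the weights $w_i=w(X_i)$ are treated as known until Section~\ref{sec:ext}. Write
\[
q=\min(p,1-p),\qquad H_i=\frac{T_i-p}{p(1-p)},\qquad D=\E(w^2H^2)=\frac{\E(w^2)}{p(1-p)}.
\]
Up to the factor $p(1-p)$, the ratio $n/D$ is the usual effective sample size of the weights.

\subsection{Estimation of PATE}

For a function $f$ of the covariates and a number $t$, define the weighted residual
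\[
z_i(f,t)=w_iH_i\{Y_i-f(X_i)-tT_i\}.
\]
Whenever it is integrable, Assumptions~\ref{a:rand}--\ref{a:pos} give
\begin{equation}\label{eq:mean}
\E z_i(f,t)=\tau-t .
\end{equation}
The post-residualized weighted estimator $\hat\tau_W^{res}$ is the difference between the $w$-weighted averages of $Y_i-g(X_i)$ in the two arms. Put $a(g)=\E_F\{Y(0)-g(X)\}$ and $\var_w(A)=\E\{w^2(A-\E_FA)^2\}$. The asymptotic variance of $\hat\tau_W^{res}$ is
\[
V(g)=\frac{\var_w\{Y(1)-g\}}{p}+\frac{\var_w\{Y(0)-g\}}{1-p}=\E z_i\{g+a(g),\tau\}^2 .
\]
We set $V(g)=\infty$ if $\E_F|g|=\infty$. With $\cov_w$ defined analogously, Theorem~2 of \citet{huang} states that the gain from residualizing is
\begin{equation}\label{eq:gain}
G=V(0)-V(g)=\frac2p\cov_w\{Y(1),g\}+\frac2{1-p}\cov_w\{Y(0),g\}-\frac{\var_w(g)}{p(1-p)} .
\end{equation}

\paragraph*{Example: Rare Large Values}
The following is a version of a standard example for the sample mean \citep{catoni}. Let $X$ be constant, $w=1$, $g=0$, $Y(0)=0$ and $\delta<1/4$. Let $Y(1)$ equal $\pm M$ with probability $\delta/(np)$ each, and zero otherwise. With probability greater than $\delta$, exactly one treated outcome is nonzero. The error is then at least $M/n=p\{V(0)/(2n\delta)\}^{1/2}$. Regression adjustment cannot help, because there is nothing to adjust for.

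\section{Max--min Post-Residualized Weighting}\label{sec:mm}

\subsection{Setup}

Let $g_1,\dots,g_K$ be real-valued residualizing models fitted to population data by any method. We condition on the data used to fit them, and write $V^*=\min_jV(g_j)$.

The researcher chooses a failure probability $\delta\in(0,1)$, a tolerance $\eta\in(0,1/5]$, and a range $0<v_-\le v_+$ for the variance. These determine $J$ scales and two constants:
\begin{gather*}
s\in\{(1+\eta)^l\sqrt{v_-}:\ l=1,\dots,J\},\qquad J=1+\Big\lceil\frac{\log(v_+/v_-)}{2\log(1+\eta)}\Big\rceil,\\
\Lambda=\log(4KJ/\delta),\qquad \gamma=\kappa\{(1-\eta)q\}^{-1/2}.
\end{gather*}
The range enters $\Lambda$ only through $\log\log(v_+/v_-)$, so it can be very wide. To adapt within the range, we use the covariates $X'_1,\dots,X'_N$ of $N$ independent population units that were not used to fit the models.

\begin{assumption}[Variance Bound or Large Population Sample]\label{a:pop}
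At least one of the following holds:
(a) $J=1$;
(b) the law of $X$ under $F$ is known;
(c) $w\ge w_{\min}>0$ almost surely under $F$, and $N\ge 2n/(\eta q^2w_{\min})$.
\end{assumption}

Case (a) is that of a known variance bound, $v_-=v_+$. Case (c) is a form of the common situation $N\gg n$. None of the cases limits how large a weight can be.

\subsection{Max--min Estimators}

Table~\ref{tab:steps} summarizes the procedure.

\begin{table}[t]
\centering\small
\begin{tabular}{r|p{5.2in}}
\toprule
Step 1: & Fit $g_1,\dots,g_K$ to population data, and compute any conventional estimate $\tilde\tau$, such as $\hat\tau_W^{res}$.\\[3pt]
Step 2: & Give each model an intercept, using a small part of the experiment.\\[3pt]
Step 3: & For each ordered pair of candidates, each a model with a scale, find where the monotone function \eqref{eq:Psi} changes sign.\\[3pt]
Step 4: & Form an interval from the max--min and min--max of these points, and move $\tilde\tau$ into it.\\
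\bottomrule
\end{tabular}
\caption{Summary of max--min post-residualized weighting.}\label{tab:steps}
\end{table}

\paragraph*{Intercepts}
Set aside $B=\lceil8\Lambda\rceil$ blocks of $\ell=\lfloor\eta n/B\rfloor$ experimental units. In each block, compute the $w$-weighted average of $Y_i-g_j(X_i)$ among controls, with $0/0=0$. Let $\hat a_j$ be the median of these averages, and put $f_j=g_j+\hat a_j$. The remaining $n_1=n-B\ell$ units form the set $\cS$.

\paragraph*{Pairwise estimates}
Write $x_+=\max(x,0)$. For $0<\theta<2$, define
\begin{equation}\label{eq:A}
h(y)=\begin{cases}y_+^2,& y\le1/\sqrt2,\\ 1-1/(4y^2),& y\ge1/\sqrt2,\end{cases}
\qquad
A_\theta(y)=\begin{cases}1-\theta y_+^2,& y\le1/\sqrt2,\\ (2-\theta)/(4y^2),& y\ge1/\sqrt2.\end{cases}
\end{equation}
With $h_0=\min(h,1-h)$, we have $A_\theta=1-h+(1-\theta)h_0$.

A \emph{candidate} $c=(j,s)$ consists of a model and a scale. For candidates $c=(j,s)$ and $c'=(j',s')$, put
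\[
\theta=\frac{2s}{s+s'},\qquad \theta'=2-\theta,\qquad \lambda=\frac{2\sqrt{\Lambda/n_1}}{s+s'},\qquad
y_i=\gamma+\frac\lambda2w_iH_i\{f_j(X_i)-f_{j'}(X_i)\},
\]
\[
U_i(t)=A_\theta(y_i)+\frac{\{\theta\gamma-\lambda z_i(f_j,t)\}_+^2}{\theta},\qquad
U'_i(t)=A_{\theta'}(y_i)+\frac{\{\theta'\gamma+\lambda z_i(f_{j'},t)\}_+^2}{\theta'} .
\]
The function $b(x)=\E\{h_0(y_i)\mid X_i=x\}-\gamma^2$ is known, since it is an average over the two values of $T_i$. Let $\hat b=N^{-1}\sum_{l}b(X'_l)/w(X'_l)$ in case (c) of Assumption~\ref{a:pop}, and $\hat b=\E_F(b/w)$ in case (b). In case (a), $\theta=1$ and $\hat b$ is not needed. Define
\begin{equation}\label{eq:Psi}
\Psi_{cc'}(t)=\frac12\sum_{i\in\cS}\log\frac{U'_i(t)}{U_i(t)}+(1-\theta)(n_1\hat b+\Lambda).
\end{equation}
This function is nonincreasing in $t$, because $w_iH_iT_i\ge0$.

\begin{definition}[Max--min Post-residualized Weighted Estimator]
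Let $\hat\tau_{cc'}=\sup\{t:\Psi_{cc'}(t)>0\}\in[-\infty,\infty]$, and
\[
\underline\tau=\max_c\min_{c'}\hat\tau_{cc'}\ \le\ \overline\tau=\min_{c'}\max_c\hat\tau_{cc'},\qquad e_n=\eta\sqrt{v_-\Lambda/n}.
\]
The estimator $\tmm$ is the real number in $[\underline\tau-e_n,\overline\tau+e_n]$ closest to $\tilde\tau$. If there is none, $\tmm=\tilde\tau$.
\end{definition}

\subsection{Efficiency Gains in Finite Samples}

Our main result bounds the error by the variance of the best model.

\begin{theorem}[Finite-Sample Efficiency Gain]\label{thm:main}
Suppose that Assumptions~\ref{a:rand}--\ref{a:pop} hold, $V^*\le v_+$, and $n\ge600D\Lambda/(q\eta^3)$. For any models $g_1,\dots,g_K$ and any $\tilde\tau$, with probability at least $1-\delta$,
\[
|\tmm-\tau|\le(1+5\eta)\sqrt{\frac{\kappa(q)\,\max(V^*,v_-)\,\log(4KJ/\delta)}{n}} .
\]
If $K=1$ and we take $\gamma^2=1/2$, the same bound holds with $2$ in place of $\kappa(q)$.
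\end{theorem}

For the list $\{0,g\}$ we have $V^*=V(0)-\max(G,0)$. The bound therefore contains the gain \eqref{eq:gain} when it is positive and ignores it when it is negative. Models other than the best one may have infinite variance, or no mean.

The reason a bad model does no damage is that $z_i(f_{j'},t)-z_i(f_j,t)$ does not involve the outcome. Given $X_i$, it takes two known values and has mean zero. The function $A_\theta$ is bounded and is designed to use this fact. The resulting inequality is of separate interest.

\begin{proposition}[Fixed Intercepts]\label{prop:core}
Let $f_1,\dots,f_K$ be fixed functions. Allow any $J$ positive scales, any $\Lambda>0$ and any $\eta\in[0,1/5]$, and let Assumptions~\ref{a:rand}--\ref{a:pop} hold. Suppose that some candidate $(j,s)$ satisfies
\begin{equation}\label{eq:good}
\{\E z_i(f_j,\tau)^2\}^{1/2}+r\sqrt D\le s,\qquad\text{where } r=\frac s\gamma\sqrt{\frac{\Lambda}{n_1}} .
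\end{equation}
Then $\tau-r\le\underline\tau\le\overline\tau\le\tau+r$ with probability at least $1-2KJe^{-\Lambda}$.
\end{proposition}

\paragraph*{Remark}
The sample-size condition in Theorem~\ref{thm:main} is conservative and comes mostly from estimating intercepts. Suppose they are fixed in advance and $\min_j\E z_i(f_j,\tau)^2\le v$. Take $n_1=n$, $\eta=0$, $\Lambda=\log(2K/\delta)$, and the single scale $s=\sqrt v/\{1-\sqrt{\kappa(q)D\Lambda/n}\}$. For every $n>\kappa(q)D\Lambda$, Proposition~\ref{prop:core} gives
\[
|\underline\tau-\tau|\le\frac{\sqrt{\kappa(q)\,v\Lambda/n}}{1-\sqrt{\kappa(q)D\Lambda/n}}
\quad\text{with probability at least }1-\delta .
\]

\subsection{Consistency and Asymptotic Variance}

Under a fixed distribution, the protection costs nothing to first order.

\begin{theorem}[Agreement with the Conventional Estimator]\label{thm:equiv}
Let Assumptions~\ref{a:rand}--\ref{a:pos} hold. Fix the distributions, the models, $\eta$ and $v_\pm$, with $D$ and all $V(g_j)$ finite. Let $\delta\to0$ with $\log(1/\delta)=o(n)$. If $\tilde\tau-\tau=O_p(n^{-1/2})$, then $\Pr(\tmm=\tilde\tau)\to1$.
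\end{theorem}

With $\tilde\tau=\hat\tau_W^{res}$, the estimator $\tmm$ is consistent and has the normal limit that underlies \eqref{eq:gain}. If $\tilde\tau$ is asymptotically no-harm or efficient, its limit distribution is inherited in the same way. Theorem~\ref{thm:main} holds in every case.

\subsection{Optimality}

Theorem~\ref{thm:main} has constant $2$ for one model and $\kappa(q)>2$ for several. The increase is unavoidable.

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $p$, $v>0$ and $0<\kappa'<\kappa(q)$. There is $c_0>0$ such that the following holds whenever $1/c_0\le\log(1/\delta)\le c_0n$. There exist covariate laws with $\E(w^2)\le2$ and $w\ge1/2$, a model $g$, and two outcome laws, each satisfying Assumptions~\ref{a:rand}--\ref{a:pos} and $\min\{V(0),V(g)\}\le v$, such that every estimator $\hat\tau$ has
\[
\Pr\Big\{|\hat\tau-\tau|>\sqrt{\kappa'v\log(1/\delta)/n}\Big\}>\delta
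\]
under at least one of the two. The estimator may know $v$, both covariate laws, and the conditional law of the outcome in the larger arm.
\end{theorem}

For $p\le1/2$ we regard control as the larger arm, so even an unlimited sample of untreated population outcomes does not lower the constant.

Now take $v_-=v_+=v$ in Theorem~\ref{thm:main} and let $\eta\to0$ slowly. Together, the two theorems determine the minimax error at confidence $1-\delta$ for the worst list of a fixed size $K\ge2$, over all distributions with $V^*\le v$ and $\E(w^2)\le2$. As $\delta\to0$ and $\log(1/\delta)/n\to0$, it equals
\[
\{1+o(1)\}\sqrt{\kappa(q)\,v\log(1/\delta)/n}.
\]
In particular, no diagnostic followed by an optimal robust mean estimator can keep the constant $2$.

\paragraph*{Example: Common Allocations}
For a balanced experiment, $\kappa=1+\sqrt2$, so not knowing the better model costs $21\%$ more units. For a $2{:}1$ allocation, as in the job training study analyzed by \citet{huang}, $\kappa\approx3.34$ and the cost is $67\%$. The guarantee $\kappa V^*$ improves on the guarantee $2V(0)$ of robust weighting without residualizing once the relative variance reduction exceeds $1-2/\kappa$. This threshold is $17\%$ in the first design and $40\%$ in the second.

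\section{Finite-Sample Gains with Covariate Adjustment}\label{sec:cov}

\citet{huang} also adjust linearly for covariates $\tilde X$, or include $g$ as a regressor. Each of these estimators has asymptotic variance $V(f)$ for some $f$ in the span of $(1,g,\tilde X)$. We now compete with the best element of such a span. The estimator gives up the exact constant, but it needs neither a variance range nor Assumption~\ref{a:pop}.

Let $\cG_1,\dots,\cG_K$ be linear spaces of functions of pre-treatment covariates, each of dimension at most $d$ and containing the constants. Covariates recorded only in the experiment are allowed, with $\E_F(\cdot)$ read as $\E(w\,\cdot)$. Let $\cG=\bigcup_j\cG_j$ and $V^*=\inf_{g\in\cG}V(g)$. The following is a variant of least trimmed squares \citep{rousseeuw}.

\begin{definition}[Trimmed Post-residualized Least Squares Estimator]
Let $m=\lceil d+\log(7K/\delta)\rceil$. The estimator $\hat\tau^{trim}$ is the value of $t$ at a minimizer of
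\[
m\sum_{i\in I}z_i(g,t)^2+\Big\{\sum_{i\in I}z_i(g,t)\Big\}^2
\]
over $g\in\cG$, $t\in\mathbb R$, and sets $I\subseteq\{1,\dots,n\}$ that omit at most $3m$ units.
\end{definition}

A minimizer exists, since this is a finite collection of least squares problems. Unlike $\tmm$, which requires $(KJ)^2$ one-dimensional searches, it is not claimed to be fast to compute.

\begin{theorem}[Efficiency Gain with Covariate Adjustment]\label{thm:cov}
\textup{(i)} There is an absolute constant $C$ such that, under Assumptions~\ref{a:rand}--\ref{a:pos} and $n\ge CDm/q^2$, with probability at least $1-\delta$,
\[
|\hat\tau^{trim}-\tau|\le\frac Cq\sqrt{\frac{V^*\{d+\log(7K/\delta)\}}{n}} .
\]
\textup{(ii)} For $1\le d\le n$ and $v>0$, there are a covariate law with $w=1$ and a space $\cG$ of dimension $d+1$ with the following property. Every estimator based on the experiment and the covariate law has error at least $\frac12\sqrt{pvd/n}$ with probability at least $1/3$, under some outcome law with $V^*\le v$.
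\end{theorem}

Part (i) imposes no moment, leverage or eigenvalue condition on the regressors. Part (ii) and Theorem~\ref{thm:lower} show that the terms $d$ and $\log(1/\delta)$ are both necessary.

\section{Extension: Estimated Weights}\label{sec:ext}

Let $\hat w_1,\dots,\hat w_n\ge0$ have average one and be computed from the experimental covariates and the population data, for example by entropy balancing. Write $\bar\E$ for the average over units of expectations conditional on those data. Assume that the potential outcomes are integrable under $\tilde F$, and let $\tau_{\hat w}=\bar\E[\hat w\{Y(1)-Y(0)\}]$.

\begin{corollary}[Estimated Weights]\label{cor:weights}
Under Assumption~\ref{a:rand}, Proposition~\ref{prop:core} holds conditionally with $n_1=n$, with $(w,\E,\tau)$ replaced throughout by $(\hat w,\bar\E,\tau_{\hat w})$, and with $\hat b=\bar\E\{h_0(y)\}-\gamma^2$. Assumption~\ref{a:pop} is not needed.
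\end{corollary}

The remaining error $\tau_{\hat w}-\tau$ is the imbalance that the weights leave in the conditional treatment effect. It does not depend on the residualizing models, and we do not bound it.

\section{Conclusion}

The efficiency gain from population outcomes can be guaranteed in finite samples, under second moments and without knowing whether the prediction is useful. The exact price is that the constant $2$ of robust mean estimation becomes $\kappa(q)$. This price depends only on the allocation and is smallest for a balanced experiment.

We have not shown that the dependence on $K$ is optimal. Nor have we determined the best constant when there is neither a variance bound nor a large population sample. The results are theoretical, and the numerical performance of the estimators remains to be studied.

\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Materials}\end{center}
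\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proofs and Derivations}

\subsection{Two Scalar Inequalities}

We use the identity $1/\kappa(q)=2\sqrt{1-q}\,(1-\sqrt{1-q})$. For $0\le\eta\le1/5$, this identity and \eqref{eq:headline} give
\begin{equation}\label{eq:gamma}
2\le\gamma^{-2}\le\kappa(q)/(1-\eta)\le2/q .
\end{equation}

\begin{lemma}[Product Inequality]\label{lem:prod}
Let $\theta,\theta'>0$ with $\theta+\theta'=2$. For all real $x,x'$ and $y=(x+x')/2$,
\[
\{A_\theta(y)+x_+^2/\theta\}\,\{A_{\theta'}(y)+(x')_+^2/\theta'\}\ge1 .
\]
\end{lemma}

\begin{proof}
The functions $A_\theta$ and $A_{\theta'}$ are positive and nonincreasing. Replacing $x,x'$ by their positive parts cannot decrease $y$, so it cannot increase the product. We may therefore assume $x,x'\ge0$.

If $y^2\ge1/2$, the Cauchy--Schwarz inequality gives
\[
\Big(\frac{\theta'}{4y^2}+\frac{x^2}{\theta}\Big)\Big(\frac{x'^2}{\theta'}+\frac{\theta}{4y^2}\Big)\ge\Big(\frac{x'}{2y}+\frac{x}{2y}\Big)^2=1 .
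\]
If $y^2\le1/2$, write $x=\theta y-\zeta$ and $x'=\theta'y+\zeta$. Since $4\theta\theta'+(\theta'-\theta)^2=4$, the product is
\[
\Big(1-2y\zeta+\frac{\zeta^2}{\theta}\Big)\Big(1+2y\zeta+\frac{\zeta^2}{\theta'}\Big)
=1+\frac{\zeta^2}{\theta\theta'}\Big[\{\zeta+(\theta'-\theta)y\}^2+2-4y^2\Big]\ge1 .\qedhere
\]
\end{proof}

The function $h$ is bounded and not convex. It nevertheless satisfies Jensen's inequality for the two-point variables produced by randomization. This is where $\kappa$ arises.

\begin{lemma}[Two-Point Jensen Inequality]\label{lem:jensen}
Let $y=\gamma+xH$ for a real constant $x$. Put $\Gamma=\E h(y)-\gamma^2$ and $b=\E h_0(y)-\gamma^2$. Then $\Gamma\ge\eta q\gamma^2b^2\ge0$.
\end{lemma}

\begin{proof}
Let $q'=(1-\eta)q$ and $\varsigma=\sqrt{1-q'}$, so that $\gamma^2=2\varsigma(1-\varsigma)$. For $u>0$, the arithmetic--geometric mean inequality gives $(1-\varsigma)u+\varsigma/(2u)\ge\gamma$. Equivalently, $\varsigma\{u-1/(2u)\}\le u-\gamma$. Hence
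\begin{equation}\label{eq:defect}
u^2-h(u)=\{u-1/(2u)\}_+^2\le(u-\gamma)^2/(1-q')\qquad(u\ge\gamma).
\end{equation}
Let the upper value of $y$ be $\gamma+\Delta$, taken with probability $p_u\in\{p,1-p\}$. The lower value is $\gamma-p_u\Delta/(1-p_u)$, and $\nu=\var(y)=p_u\Delta^2/(1-p_u)$. The function $h_0$ is $\sqrt2$-Lipschitz with values in $[0,1/2]$, and $h_0(\gamma)=\gamma^2$. Thus $b^2\le\min(2\nu,1)$.

Suppose first that the lower value is nonnegative. It is at most $\gamma\le1/\sqrt2$, so $h$ equals the square there. By \eqref{eq:defect} and $p_u-q'\ge\eta p_u$,
\[
\Gamma\ge\nu-\frac{p_u\Delta^2}{1-q'}=\nu\,\frac{p_u-q'}{1-q'}\ge\eta p_u\nu .
\]
This suffices, since $p_u\ge q$ and $\nu\ge b^2/2\ge\gamma^2b^2$.

If the lower value is negative, reduce $\Delta$ until that value is zero. This does not increase $\Gamma$, because $h$ is nondecreasing and vanishes on $(-\infty,0]$. At the reduced $\Delta$, the variance is $\gamma^2(1-p_u)/p_u$. The first case then gives $\Gamma\ge\eta(1-p_u)\gamma^2\ge\eta q\gamma^2b^2$.
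\end{proof}

\subsection{Proof of Proposition~\ref{prop:core} and Corollary~\ref{cor:weights}}

Fix a pair $c=(j,s)$, $c'=(j',s')$. Apply Lemma~\ref{lem:prod} with $x=\theta\gamma-\lambda z_i(f_j,t)$ and $x'=\theta'\gamma+\lambda z_i(f_{j'},t)$, whose average is $y_i$. It gives $U_iU'_i\ge1$, and so
\begin{equation}\label{eq:sandwich}
(U_i/U'_i)^{1/2}\le U_i,\qquad (U'_i/U_i)^{1/2}\le U'_i .
\end{equation}
Let $\Gamma(X_i)=\E\{h(y_i)\mid X_i\}-\gamma^2$. Then
\[
\E\{A_\theta(y_i)\mid X_i\}=1-\theta\gamma^2-\Gamma(X_i)+(1-\theta)b(X_i).
\]
If $z_i(f_j,t)$ is square integrable, we drop the positive part in $U_i$ and use \eqref{eq:mean} to obtain
\begin{equation}\label{eq:EU}
\E U_i(t)\le1-\E\Gamma+(1-\theta)\E b-2\gamma\lambda(\tau-t)+\lambda^2\E z_i(f_j,t)^2/\theta .
\end{equation}
This requires nothing of $f_{j'}$, because $\Gamma$ and $b$ are bounded. Likewise, if $z_i(f_{j'},t)$ is square integrable,
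\begin{equation}\label{eq:EU2}
\E U'_i(t)\le1-\E\Gamma-(1-\theta)\E b+2\gamma\lambda(\tau-t)+\lambda^2\E z_i(f_{j'},t)^2/\theta' .
\end{equation}

\paragraph*{The population term}
We claim that, for either sign,
\begin{equation}\label{eq:pop}
\E\exp\{\pm(1-\theta)n_1(\hat b-\E b)\}\le\exp(n_1\E\Gamma),
\end{equation}
where the outer expectation is over the population sample. Since $b=0$ wherever $w=0$, we have $\E_F(b/w)=\E b$. In cases (a) and (b) of Assumption~\ref{a:pop}, the left side is one, and $\Gamma\ge0$ by Lemma~\ref{lem:jensen}.

In case (c), let $\rho=n_1/(Nw_{\min})$. By \eqref{eq:gamma}, $\rho\le\eta q^2/2\le\eta q\gamma^2$. The variables $\xi_l=\pm(1-\theta)n_1b(X'_l)/\{Nw(X'_l)\}$ satisfy $|\xi_l|\le\rho\le1$. Hence $\E_Fe^{\xi_l}\le\exp(\E_F\xi_l+\E_F\xi_l^2)$. By Lemma~\ref{lem:jensen},
\[
N\E_F\xi_l^2\le\frac{n_1^2}{N}\E_F(b^2/w^2)\le n_1\rho\,\E b^2\le n_1\E\Gamma .
\]
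Multiplying over $l$ proves \eqref{eq:pop}.

\paragraph*{One-sided bounds}
Suppose that $c$ satisfies \eqref{eq:good}, and let $t=\tau-r$. By the triangle inequality, $\E z_i(f_j,t)^2\le s^2$. Since $\lambda s=\theta\sqrt{\Lambda/n_1}$, the last two terms of \eqref{eq:EU} sum to at most $-2\theta\Lambda/n_1+\theta\Lambda/n_1$. Combine \eqref{eq:sandwich}, \eqref{eq:EU} and \eqref{eq:pop}, using independence and $u\le e^{u-1}$. This gives
\[
\E\exp\{-\Psi_{cc'}(\tau-r)\}\le\exp\{-\theta\Lambda-(1-\theta)\Lambda\}=e^{-\Lambda}.
\]
By Markov's inequality, $\Psi_{cc'}(\tau-r)>0$, and hence $\hat\tau_{cc'}\ge\tau-r$, except with probability $e^{-\Lambda}$.

If instead $c'$ satisfies \eqref{eq:good}, with radius $r$, then \eqref{eq:EU2} gives in the same way
\[
\E\exp\{\Psi_{cc'}(\tau+r)\}\le\exp\{-\theta'\Lambda+(1-\theta)\Lambda\}=e^{-\Lambda}.
\]
By monotonicity, $\hat\tau_{cc'}\le\tau+r$ except with probability $e^{-\Lambda}$.

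Let $c^*$ be the candidate in the proposition. A union bound over $2KJ$ events gives
\[
\tau-r\le\min_{c'}\hat\tau_{c^*c'}\le\underline\tau\le\overline\tau\le\max_c\hat\tau_{cc^*}\le\tau+r
\]
with the stated probability.

For Corollary~\ref{cor:weights}, the units remain independent after conditioning, and each $T_i$ remains randomized. Thus \eqref{eq:mean}, \eqref{eq:EU} and \eqref{eq:EU2} hold for $\bar\E$. The product of the conditional means of the $U_i$ is at most $\exp\{n(\bar\E U-1)\}$, and likewise for $U'_i$. Finally, $\hat b=\bar\E b$ exactly, so \eqref{eq:pop} is immediate. The rest of the proof is unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first apply the usual median-of-means argument to the intercepts.

\begin{lemma}[Intercepts]\label{lem:pilot}
If $V(g_j)<\infty$ and $\ell\ge32D$, then $|\hat a_j-a(g_j)|\le\{32V(g_j)/\ell\}^{1/2}$ with probability at least $1-e^{-\Lambda}$.
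\end{lemma}

\begin{proof}
The error in one block is a ratio of two block averages. The numerator averages $w(1-T)\{Y-g_j-a(g_j)\}/(1-p)$, and has mean zero and variance at most $V(g_j)/\ell$. The denominator averages $w(1-T)/(1-p)$, and has mean one and variance at most $D/\ell$. By Chebyshev's inequality, with probability at least $3/4$ the numerator is at most $\{8V(g_j)/\ell\}^{1/2}$ in absolute value and the denominator is at least $1/2$. By Hoeffding's inequality, this fails in at least half of the blocks with probability at most $e^{-B/8}\le e^{-\Lambda}$.
\end{proof}

Let $j$ attain $V^*$, and put $\bar V=\max(V^*,v_-)$. Since $B\le9\Lambda$ and $q\le1/2$, the condition on $n$ gives $\ell\ge128D/\eta^2$. By Lemma~\ref{lem:pilot}, except with probability $\delta/4$,
\[
\{\E z_i(f_j,\tau)^2\}^{1/2}\le\sqrt{V^*}+\sqrt D\,|\hat a_j-a(g_j)|\le(1+\eta/2)\sqrt{\bar V},
\]
where the expectation is conditional on the blocks. We condition on blocks for which this holds.

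The grid contains a scale $s$ with $(1+\eta)\sqrt{\bar V}\le s\le(1+\eta)^2\sqrt{\bar V}$. Since $n_1\ge(1-\eta)n$, \eqref{eq:gamma} and the condition on $n$ give $r\sqrt D\le\eta s/4$. Condition \eqref{eq:good} follows, because $(1+\eta/2)/(1+\eta)+\eta/4\le1$.

By Proposition~\ref{prop:core}, except with further probability $\delta/2$, every point of $[\underline\tau-e_n,\overline\tau+e_n]$ is within $r+e_n$ of $\tau$. By \eqref{eq:gamma},
\[
r+e_n\le\Big\{\frac{(1+\eta)^2}{1-\eta}+\eta\Big\}\sqrt{\frac{\kappa(q)\bar V\Lambda}{n}}\le(1+5\eta)\sqrt{\frac{\kappa(q)\bar V\Lambda}{n}} .
\]
If $K=1$, then $y_i=\gamma$ for every pair, so $\Gamma=b=0$ also when $\gamma^2=1/2$. Lemma~\ref{lem:jensen} is then not needed, and the same proof gives the constant $\gamma^{-2}=2$. \qed

\subsection{Proof of Theorem~\ref{thm:equiv}}

We have $\underline\tau\le\max_c\hat\tau_{cc}$ and $\overline\tau\ge\min_c\hat\tau_{cc}$. Also $\tilde\tau-\tau=o_p(e_n)$, since $\Lambda\to\infty$. It therefore suffices to show that $\hat\tau_{cc}-\tau=o_p(e_n)$ for each of the finitely many $c=(j,s)$.

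When $c'=c$, we have $\Psi_{cc}(t)=\sum_{i\in\cS}\psi\{\lambda z_i(f_j,t)\}$, where
\[
\psi(u)=\frac12\log\frac{1-\gamma^2+(\gamma+u)_+^2}{1-\gamma^2+(\gamma-u)_+^2}.
\]
This function is odd, Lipschitz and smooth near zero, with $\psi'(0)=2\gamma$. Hence $|\psi(u)-2\gamma u|\le Cu^2\min(|u|,1)$ for a constant $C$. Moreover, $\lambda$ has the same order as $e_n$, $\lambda\to0$, and $n_1\lambda^2\to\infty$.

By Lemma~\ref{lem:pilot}, $|\hat a_j-a(g_j)|\le1$ with probability tending to one. Condition on such blocks, fix $\epsilon>0$, and take $t=\tau\pm\epsilon\lambda$. For large $n$, $|z_i(f_j,t)|$ is bounded by $|z_i\{g_j+a(g_j),\tau\}|+2w_i|H_i|$, which is square integrable and has a fixed law. By \eqref{eq:mean} and dominated convergence, $\Psi_{cc}(t)$ has mean $n_1\lambda^2\{\mp2\gamma\epsilon+o(1)\}$ and variance $O(n_1\lambda^2)$, uniformly over these blocks. By Chebyshev's inequality, it has the sign of its mean with probability tending to one. Monotonicity then gives $|\hat\tau_{cc}-\tau|\le\epsilon\lambda$. \qed

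\subsection{Proof of Theorem~\ref{thm:lower}}

Exchanging the arms changes the sign of $\tau$ and preserves $V$, so assume $p=q$. Write $L=\log(1/\delta)$. All limits are as $L\to\infty$ and $L/n\to0$. Choose $\beta\in(\kappa'/\kappa(q),1)$, and put
\[
\alpha=\frac1{\sqrt{1-q}}-1,\qquad\mu=\sqrt{1-\alpha^2},\qquad k=\Big\lfloor\frac{\beta\alpha L}{2(1-\alpha)}\Big\rfloor,\qquad\epsilon=\frac{2k}{nq\alpha}.
\]
Then $\epsilon\to0$ and $nq\epsilon(1-\alpha)=\{\beta+o(1)\}L$.

\paragraph*{The two laws}
Let $X\in\{0,1\}$, with $\tilde F(X=1)=\epsilon$ and $F(X=1)=\sqrt\epsilon$. Thus $w(1)=\epsilon^{-1/2}$ and $w(0)=1/(1+\sqrt\epsilon)$, so $w\ge1/2$ and $\E(w^2)\le2$. Set
\[
Y(0)=(1-q)\mu X,\qquad Y(1)=Y(0)+X\xi,\qquad g(X)=2(1-q)\mu X .
\]
Under $P_\pm$, the sign $\xi\in\{-1,1\}$ is independent of $X$ and has mean $\pm\mu$. The PATE is $\pm\tau_0$, with $\tau_0=\mu\sqrt\epsilon$. The covariate laws and the control outcomes are the same under both.

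The residuals from $g$ under $P_+$ have the same law as the negatives of the outcomes under $P_-$. Hence $V(g)$ under $P_+$ equals $V(0)$ under $P_-$. Call this value $V_n$. The centering constants in $\var_w$ are $O(\sqrt\epsilon)$ and $\E(w^2)\le2$, so
\[
V_n\to\frac{\alpha^2+q^2\mu^2}{q}+(1-q)\mu^2=\frac{q+(1-q)\alpha^2}{q}.
\]
It follows that
\begin{equation}\label{eq:ratio}
\frac{n\tau_0^2}{V_nL}\to\frac{\beta(1+\alpha)}{q+(1-q)\alpha^2}=\frac{\beta}{2\sqrt{1-q}\,(1-\sqrt{1-q})}=\beta\kappa(q)>\kappa' .
\end{equation}
Rescale the outcomes and $g$ so that $V_n=v$. This leaves \eqref{eq:ratio} unchanged.

\paragraph*{Indistinguishability}
Let $E$ be the event that, among treated units with $X=1$, exactly $k$ have $\xi=1$ and exactly $k$ have $\xi=-1$. Each observed sample in $E$ has the same probability under $P_+$ and $P_-$. Since $(q\epsilon)^2(1-\mu^2)/4=(k/n)^2$,
\[
P_\pm(E)=\frac{n!}{(k!)^2(n-2k)!}\Big(\frac kn\Big)^{2k}(1-q\epsilon)^{n-2k}.
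\]
By Stirling's formula,
\[
\log P_\pm(E)=2k-2k/\alpha+O(\log k+k^2/n)=-\{\beta+o(1)\}L .
\]
Thus $P_\pm(E)>2\delta$ eventually. Any estimate is at distance at least $\tau_0$ from one of $\pm\tau_0$. Under one of the two laws, the error is therefore at least $\tau_0$ with probability at least $P_\pm(E)/2>\delta$. With \eqref{eq:ratio}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:cov}}

\paragraph*{Part (i)}
Assume $V^*<\infty$ and take any $\sigma^2>V^*$. Choose $g^*\in\cG$ with $V(g^*)\le\sigma^2$, and add a constant so that $a(g^*)=0$. Then $z_i^*=z_i(g^*,\tau)$ has mean zero and variance at most $\sigma^2$. Define the seminorm
\[
\|x\|_I^2=m\sum_{i\in I}x_i^2+\Big(\sum_{i\in I}x_i\Big)^2 .
\]
If $I'\subseteq I$ and $|I\setminus I'|\le9m$, the Cauchy--Schwarz inequality gives $\|x\|_{I'}\le4\|x\|_I$.

\emph{Step 1: trimming.} Let $u_i=z_i^*\sqrt{m/n}/\sigma$ and $I_1=\{i:|u_i|\le1\}$. Since $\E u_i=0$,
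\[
\E e^{\min(u_i^2,1)}\le1+2\E u_i^2,\qquad \E e^{\pm u_i\mathbf 1(|u_i|\le1)}\le1+\E u_i^2 .
\]
Also $n\E u_i^2\le m$. Thus, except with probability $3e^{-m}$, we have $\sum_i\min(u_i^2,1)\le3m$ and $|\sum_{I_1}u_i|\le2m$. On this event, $|I_1^c|\le3m$ and $\|z^*\|_{I_1}^2\le7\sigma^2nm$.

The variables $\omega_i=w_iH_iT_i-1$ have mean zero and variance at most $D$. The same argument gives a set $I_2$ with $|I_2^c|\le3m$ and $\|\omega\|_{I_2}^2\le7Dnm$, except with probability $3e^{-m}$.

\emph{Step 2: a uniform randomization bound.} We use an offset process, as in \citet{liang}, and average over subsets to allow for trimming. Condition on the covariates and fix $j$. Let $\mathcal V$ be the space of vectors $v=(w_if(X_i))_{i\le n}$ with $f\in\cG_j+\mathbb Rg^*$. It has dimension at most $d+1$. For $S\subseteq\{1,\dots,n\}$, let $P_S$ be the orthogonal projection onto $\{v\mathbf 1_S:v\in\mathcal V\}$. Put $\xi_i=T_i-p$ and
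\[
M=2^{-n}\sum_S\exp(|P_S\xi|^2/4).
\]
For an independent standard Gaussian vector $Z$, Hoeffding's lemma gives
\[
\E e^{|P_S\xi|^2/4}=\E e^{\langle P_SZ,\xi\rangle/\sqrt2}\le\E e^{|P_SZ|^2/16}\le(8/7)^{(d+1)/2}\le e^d .
\]
So $M\le e^m$ for all $j$, except with probability $Ke^{d-m}\le\delta/7$.

For $v\in\mathcal V$, put $x_i=\xi_iv_i-v_i^2$. Completing the square gives $\sum_Sx_i\le|P_S\xi|^2/4$. For every $I$, it follows that
\[
2^{-|I^c|}\exp\Big(\frac12\sum_Ix_i\Big)\le\prod_{i=1}^n\frac{1+e^{x_i}}2=2^{-n}\sum_S\exp\Big(\sum_Sx_i\Big)\le M .
\]
If $M\le e^m$ and $|I^c|\le9m$, this gives $\sum_Ix_i\le16m$. Maximizing over multiples of $v$ yields $(\sum_I\xi_iv_i)^2\le64m\sum_Iv_i^2$. Since $|\xi_i|\ge q$,
\begin{equation}\label{eq:unif}
\Big|\sum_IH_iv_i\Big|\le\frac8q\Big(m\sum_IH_i^2v_i^2\Big)^{1/2}
\quad\text{for all }v\in\mathcal V\text{ and }|I^c|\le9m .
\end{equation}

\emph{Step 3: the error.} The events of Steps 1 and 2 hold together with probability at least $1-6e^{-m}-\delta/7\ge1-\delta$. Let $(\hat g,\hat\tau^{trim},\hat I)$ be the minimizer, with residuals $\hat z$. Then $\|\hat z\|_{\hat I}\le\|z^*\|_{I_1}$. Put $I=\hat I\cap I_1\cap I_2$, $\Delta=\hat\tau^{trim}-\tau$ and $v_i=w_i(\hat g-g^*)(X_i)$. Then $|I^c|\le9m$, and
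\[
\zeta_i:=z_i^*-\hat z_i-\Delta\omega_i=H_iv_i+\Delta,\qquad
\|\zeta\|_I\le4\sqrt{7nm}\,(2\sigma+|\Delta|\sqrt D).
\]
Summing over $I$ and applying \eqref{eq:unif},
\[
(n-9m)|\Delta|\le\|\zeta\|_I+\frac8q\big(\|\zeta\|_I+|\Delta|\sqrt{nm}\big)\le\frac{C_1}{q}\sqrt{nm}\,(\sigma+|\Delta|\sqrt D)
\]
for an absolute constant $C_1$. If $n\ge CDm/q^2$ with $C$ large enough, then $9m+C_1\sqrt{nmD}/q\le n/2$. Hence $|\Delta|\le(2C_1/q)\,\sigma\sqrt{m/n}$. The estimator does not depend on $\sigma$, so we may let $\sigma^2\downarrow V^*$.

\paragraph*{Part (ii)}
Let $X$ be uniform on $[0,1]$, and put $\epsilon=d/(4n)$ and $M=\sqrt{pv/\epsilon}$. Let $\cG$ be spanned by the constants and the functions $x^l\mathbf 1(x\le\epsilon)$, $0\le l<d$. For $g\in\cG$, set $Y(t)=g(X)\pm tM\mathbf 1(X\le\epsilon)$. Then $V^*\le V(g)\le M^2\epsilon/p=v$, and $\tau=\pm M\epsilon=\pm\frac12\sqrt{pvd/n}$.

Give the coefficients of $g$ independent $N(0,R^2)$ priors. By Markov's inequality, with probability at least $3/4$ at most $d$ units have $X_i\le\epsilon$. Given such covariates, which are almost surely distinct, the values of $g$ at those units are Gaussian given the intercept, with covariance $R^2$ times a nonsingular matrix. The two signs differ only by a fixed shift of these values. Their conditional laws therefore approach each other in total variation as $R\to\infty$.

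By dominated convergence, the two prior-averaged probabilities of an error of at least $M\epsilon$ sum to at least $3/4-o(1)$. For large $R$, one of them exceeds $1/3$. The same is then true for some fixed $g$. \qed

\end{document}
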